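\documentclass[a4paper,onecolumn,11pt,unpublished]{quantumarticle}
\pdfoutput=1
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Si}{Si}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Nzero}{\mathcal N_0}

\begin{document}

\title{Quantum Readout Complexity for Sampling an Amplitude-Encoded Distribution}
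\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a quantum solver stores a positive density in the amplitudes of a state $x$, a basis measurement samples the square of that density. We determine the black-box cost of drawing one sample from the density itself, $P_i=x_i/\norm{x}_1$, with total variation error $\eps$, and of preparing $\sum_i\sqrt{P_i}\ket i$ with infidelity $\eps$. Take $D\geq100$ equally weighted grid points, any positive reference state, whose overlap with the uniform state is $\kappa_0$, and all positive inputs within distance $\kappa_0/4$ of it. For $\eps$ below a universal constant, both tasks have worst-case complexity
\[
 \Theta\!\left(\frac{\sqrt D}{\kappa_0\,\eps\log(1/\eps)}\right)
 \qquad\text{and}\qquad
 \Theta\!\left(\frac{D}{\kappa_0^2\,\eps^2\log^3(D/\eps)}\right).
\]
The first counts controlled calls to a preparation unitary and its inverse, and the second counts copies of the state. All constants are universal. On the same neighborhoods, the known cost of estimating an expectation under $P$ has no explicit factor of $D$. The query lower bound comes from a rigidity result: against a suitable heavy-tailed input distribution, a short algorithm responds to an individual amplitude almost like a quadratic polynomial. This result also gives a dichotomy. Near the uniform state and at small fixed error, sampling with weights $g(\sqrt D\,x_i)$, for regular positive $g$ of at most quadratic growth, costs either $O(1)$ or $\Theta(\sqrt D)$ queries.
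\end{abstract}

\section{Introduction}\label{sec:intro}

Quantum methods for linear systems and linear evolution equations return a vector as a list of amplitudes~\cite{hhl}. For a Fokker--Planck equation or a Markov chain, this vector is a probability distribution. One usually wants either an average under that distribution or a random point drawn from it. The first output was recently characterized by Vence-Nogueira~\cite{vn}. This paper characterizes the second.

Let $q$ be a positive solution on $D$ equally weighted grid points. The solver supplies the first of the two states
\begin{equation}\label{eq:encodings}
 \ket x=\frac1{\norm q_2}\sum_iq_i\ket i,
 \qquad
 \ket{\sqrt P}=\sum_i\sqrt{P_i}\,\ket i,
 \qquad P_i=\frac{q_i}{\norm q_1}.
\end{equation}
The second is the one that yields a sample from $P$ when measured, and it is the standard input of quantum Monte Carlo integration~\cite{montanaro}. In derivative pricing, for example, a quantum Fokker--Planck solver produces $\ket x$ while the integration routine expects $\ket{\sqrt P}$. Herman et al.\ list this mismatch among the barriers to that approach~\cite[Sec.~8.3.2]{herman}.

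For a single average, the mismatch can be inexpensive. Its cost is governed by a susceptibility $\chi\leq4\kappa^{-2}$, where $\kappa=\norm x_1/\sqrt D$ is the overlap of $x$ with the uniform state~\cite{vn}. For a well-spread solution this is a constant, however large the grid. Can a well-spread solution also be sampled cheaply, or converted from the first encoding to the second? We show that in the worst case it cannot, and we find the exact order of the cost.

\subsection{What may the sampler use?}
We adopt the two interfaces of~\cite{vn}. In one, the procedure may call a unitary that prepares $\ket x$, together with its inverse and their controlled versions. In the other, it receives copies of $\ket x$ and may process them jointly. Only calls or copies are charged. The procedure does not see the equation or the circuit that produced the state.

\subsection{What the main theorems show}
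Fix any positive reference state $x_0$ with overlap $\kappa_0$, and let $\Nzero$ contain the positive states within distance $\kappa_0/4$ of it. Table~\ref{tab:main} gives the optimal worst-case costs on $\Nzero$.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lcc@{}}
\toprule
Output & Queries & Copies\\
\midrule
One bounded average~\cite{vn} & $\Theta(\sqrt{\chi_0}/\eps)$ & $\Theta(\chi_0/\eps^2)$\\[6pt]
One sample, or one copy of $\ket{\sqrt P}$ &
$\displaystyle\Theta\Bigl(\frac{\sqrt D}{\kappa_0\eps\log(1/\eps)}\Bigr)$ &
$\displaystyle\Theta\Bigl(\frac{D}{\kappa_0^2\eps^2\log^3(D/\eps)}\Bigr)$\\
\bottomrule
\end{tabular}
\caption{The first row assumes constant confidence and $\eps\leq\kappa_0\sqrt{\chi_0}/12$. The second row is Theorems~\ref{thm:queries} and~\ref{thm:copies}. It assumes $D\geq100$ and $\eps\leq\eps_0$, where $\eps_0$ is a universal constant.}
\label{tab:main}
\end{table}

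The second row holds around every reference state, including the uniform one. There, at fixed accuracy, an average costs a constant and a sample costs an amount exponential in the number of qubits. With copies, a single sample is within a factor $\log^3(D/\eps)$ of the budget that suffices to learn all of $P$. The coherent state $\ket{\sqrt P}$ is no more expensive than one classical sample.

Corollary~\ref{cor:global} gives the corresponding rates without a reference state. Theorem~\ref{thm:dichotomy} shows that the factor $\sqrt D$ also applies to other weightings of the amplitudes. Within a natural regularity class, the only exceptions are the quadratics that are nonnegative on $\R$. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Relation to earlier work}
The neighborhood, the access models and the parameter $\kappa$ are taken from~\cite{vn}, which treats scalar outputs. Its lower bounds for unrestricted measurements and for queries use pairs of states, and they contain no explicit factor of $D$.

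Guo--Mitarai--Fujii~\cite{gmf} and Rattew--Rebentrost~\cite{rr} apply polynomials to amplitudes through a block encoding and singular value transformation~\cite{gslw}. Our query algorithm uses their primitive. Holmes et al.~\cite{holmes} study nonlinear transformations from copies, and Rossi--Sarkar~\cite{rossi} study entrywise polynomials of block-encoded matrices. Quantum rejection sampling~\cite{orr} is optimal when the initial and target amplitudes are known, whereas here both are unknown.

The closest lower bounds that we know concern other maps. Jeronimo et al.~\cite[Cor.~8.13]{jmsw} show that taking absolute values of signed amplitudes needs $D^{\Omega(1)}$ copies. Bhateja--Esmaili--Mantri~\cite{bem} show that sampling the squared Born distribution of a Haar-random state costs $\Theta(D^{1/3})$ queries. A general way to obtain query bounds is to simulate $T$ queries with $O(T^2)$ copies~\cite{twz}. By Theorem~\ref{thm:copies}, this could give at most $\sqrt D/\log^{3/2}D$ for our problem at fixed accuracy.

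Several of our tools have earlier sources. Tracking the levels of an orthogonal expansion through the queries follows the recording method~\cite{zhandry}, its use for multi-collisions~\cite{lz}, and the Dirichlet expansion of~\cite{bem}. The inequality that compares two scales is of Marchaud type~\cite{dl}. Logarithmic savings from Poissonization and polynomial approximation are familiar in property estimation~\cite{vv,wy}, and complex-analytic interpolation is used in a related way for population recovery~\cite{psw}. Nested amplification follows Ambainis~\cite{ambainis}.

The step that removes every logarithm of $D$ from the query bound is to run the level estimate on all scales of a heavy-tailed distribution at once, and to close the resulting inequalities against each other. We have not seen this step elsewhere.

\section{The experiment and its two outputs}\label{sec:model}

An input is a unit vector $x\in\R^D$ with nonnegative entries. Write
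\[
 P_x(i)=\frac{x_i}{\norm x_1},\qquad
 \kappa(x)=\frac{\norm x_1}{\sqrt D}\in[D^{-1/2},1].
\]
For a positive reference $x_0$ with $\kappa_0=\kappa(x_0)$, and for a number $\kappa\in[D^{-1/2},1]$, define
\begin{equation}\label{eq:classes}
 \begin{aligned}
 \Nzero&=\{x>0:\norm x_2=1,\ \norm{x-x_0}_2\leq\kappa_0/4\},\\
 \mathcal C_\kappa&=\{x\geq0:\norm x_2=1,\ \kappa(x)\geq\kappa\}.
 \end{aligned}
\end{equation}
Since $\kappa(x)$ is an inner product with a unit vector, $\Nzero\subseteq\mathcal C_{3\kappa_0/4}$.

A procedure \emph{samples} with error $\eps$ if it returns an index whose law $p$ satisfies $\frac12\norm{p-P_x}_1\leq\eps$. It \emph{re-encodes} with error $\eps$ if it returns a state $\varrho$ with $\bra{\sqrt{P_x}}\varrho\ket{\sqrt{P_x}}\geq1-\eps$. Measurement does not decrease fidelity, so either guarantee yields an index whose law satisfies
\begin{equation}\label{eq:hellinger}
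 H^2(p,P_x):=\sum_i\bigl(\sqrt{p_i}-\sqrt{P_x(i)}\bigr)^2\leq2\eps .
\end{equation}
The lower bounds of Theorems~\ref{thm:queries} and~\ref{thm:copies} use only~\eqref{eq:hellinger}. Their upper bounds produce a state that meets both guarantees.

A query is a controlled call to $U$ or $U^\dagger$, where $U\ket0=\ket x$. The procedure must succeed for every unitary with this first column. For a class $\mathcal C$ and either task, $T^*(\eps;\mathcal C)$ is the least deterministic cap on queries that achieves error $\eps$ on all of $\mathcal C$. The corresponding cap on copies is $K^*(\eps;\mathcal C)$. Logarithms are natural, and $C,c$ denote positive universal constants that may change between occurrences.

\section{Sharp local query complexity}\label{sec:queries}

\begin{theorem}[Query complexity]\label{thm:queries}
There is a universal $\eps_0>0$ such that, for $D\geq100$, every positive reference $x_0$ and $0<\eps\leq\eps_0$, sampling and re-encoding both satisfy
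\[
 T^*(\eps;\Nzero)=\Theta\!\left(\frac{\sqrt D}{\kappa_0\,\eps\log(1/\eps)}\right)
\]
with universal constants. The upper bound holds on all of $\mathcal C_\kappa$, with $\kappa$ in place of $\kappa_0$.
\end{theorem}

\subsection{A sequence of filters that attains the bound}
Put $y_i=\sqrt D\,x_i/\kappa$. Starting from the uniform state, the algorithm passes through states with amplitudes proportional to $(y_i^2+\beta^2)^{1/4}$, where $\beta$ decreases geometrically to $1$. The early filters are called often but have low degree, so their costs form a convergent series.

A last filter supplies the square-root behavior near $y=0$. It must be accurate for $y\geq0$, but it only has to be bounded for $y<0$. This freedom saves the factor $\log(1/\eps)$.

\subsection{Why fewer queries fail}
Let $J$ be a set of indices, let $x_*$ be a unit vector that vanishes on $J$, and let $U_*$ be a fixed unitary with first column $x_*$. For $\lambda>0$, set
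\begin{equation}\label{eq:oracle}
 b=\lambda\sum_{i\in J}u_i\ket i,\qquad
 U(u)=\exp\bigl(\ket b\bra{x_*}-\ket{x_*}\bra b\bigr)\,U_*,
\end{equation}
where the $u_i$ are independent with law
\begin{equation}\label{eq:prior}
 \mu(\dd s)=3(1+s)^{-4}\,\dd s\quad(s>0),\qquad \E[u_i^2]=1 .
\end{equation}
If a procedure returns an index with law $p(u)$, its \emph{response} is
\begin{equation}\label{eq:response}
 \mathcal R(s)=\sum_{i\in J}\E\bigl[p_i(u)\mid u_i=s\bigr].
\end{equation}
The response measures how strongly the procedure favors coordinates of height $s$.

\begin{proposition}[Quadratic rigidity]\label{prop:rigidity}
Consider any procedure that makes at most $T$ queries to~\eqref{eq:oracle}, and put $\tau=\lambda T$. There are an entire function $\Phi$ and a polynomial $\Phi_2$ of degree at most two, both with values in a Hilbert space, such that $\mathcal R(s)=\norm{\Phi(s)}^2$ for $s\geq0$ and, for all complex $z$,
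\begin{equation}\label{eq:rigidity}
 \norm{\Phi_2(z)}\leq C(1+\abs z)^2,\qquad
 \norm{\Phi(z)-\Phi_2(z)}\leq C\tau(1+\abs z)^3e^{8\tau(1+\abs z)}.
\end{equation}
The constant does not depend on $D$, $J$ or the procedure.
\end{proposition}

The reason is that a cubic dependence on typical coordinates extrapolates to a very strong dependence on the rare tall ones. The tail of $\mu$ contains more tall coordinates than the query budget can process at that strength.

A correct sampler has a response close to a multiple of $s$. This function is negative at $s=-1$, whereas $\norm{\Phi(-1)}^2\geq0$. No admissible input has a negative amplitude, but~\eqref{eq:rigidity} lets us continue the approximation from the positive axis to $-1$. This gives a contradiction unless $\tau$ is at least $1/\log(1/\eps)$.

\section{Sampling from copies alone}\label{sec:copies}

A simple baseline is to learn the whole distribution. Measure $K$ copies in the computational basis, obtain counts $N_i$, and put $\widehat x_i=\sqrt{N_i/K}$. For $x_i>0$ we have $\E(\widehat x_i-x_i)^2\leq\E(N_i/K-x_i^2)^2/x_i^2\leq1/K$, so $\E\norm{\widehat x-x}_1\leq D/\sqrt K$. Hence $K=\lceil D/(\kappa\eps)^2\rceil$ copies determine $P_x$ on $\mathcal C_\kappa$ with expected total variation error at most $\eps$. The next theorem shows how much of this budget can be saved when only one sample is needed.

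\begin{theorem}[Copy complexity]\label{thm:copies}
There is a universal $\eps_0>0$ such that, for $D\geq100$, every positive reference $x_0$ and $0<\eps\leq\eps_0$, sampling and re-encoding both satisfy
\[
 K^*(\eps;\Nzero)=\Theta\!\left(\frac{D}{\kappa_0^2\,\eps^2\log^3(D/\eps)}\right)
\]
with universal constants. Arbitrary collective operations are allowed. The upper bound holds on all of $\mathcal C_\kappa$, with $\kappa$ in place of $\kappa_0$.
\end{theorem}

\paragraph{Where the third power comes from.}
Up to a random common phase, a Poisson number of copies is a product of bosonic coherent states, one for each grid point. An entire function $h$ of the annihilation operator evaluates $h$ at the amplitude of a mode. We choose $h$ so that $h(s)^2=s+O(\omega^{-2})$ for all $s\geq0$. This function grows like $e^{\omega\sqrt{\abs z}}$ away from the positive axis, which produces fluctuations of size $e^{O(\omega^{4/3})}$.

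These fluctuations are harmless until $\omega^{4/3}$ reaches the order of $\log(D/\eps)$. The number of copies is proportional to $\omega^{-4}$, which gives the cube. The lower bound again evaluates the response at $-1$.

\section{Other input classes and other weightings}\label{sec:extensions}

\begin{corollary}[No reference state]\label{cor:global}
Let $D\geq100$, $0<\eps\leq\eps_0$ and $D^{-1/2}\leq\kappa\leq1/2$. The rates of Theorems~\ref{thm:queries} and~\ref{thm:copies} are optimal on $\mathcal C_\kappa$, with $\kappa$ in place of $\kappa_0$. In particular, over all nonnegative states,
\[
 T^*=\Theta\!\left(\frac D{\eps\log(1/\eps)}\right),\qquad
 K^*=\Theta\!\left(\frac{D^2}{\eps^2\log^3(D/\eps)}\right).
\]
\end{corollary}
\begin{proof}
By continuity, some positive $x_0$ has $\kappa_0=2\kappa$. Its neighborhood lies in $\mathcal C_\kappa$, so the lower bounds apply. Every nonnegative state belongs to $\mathcal C_{1/\sqrt D}$.
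\end{proof}

Next let $x_0$ be uniform, so that a typical value of $\sqrt D\,x_i$ is of order one. Call $g:[0,\infty)\to[0,\infty)$ \emph{regular} if it is positive on $(0,\infty)$ and $g(y)/(1+y^2)$ is bounded and Lipschitz. Let $T_g^*(\eps)$ be the query complexity on $\Nzero$ of sampling $i$ with probability proportional to $g(\sqrt D\,x_i)$, with total variation error $\eps$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $x_0$ be uniform and let $g$ be regular and independent of $D$.
\begin{enumerate}
\item If $g$ is the restriction of a polynomial of degree at most two that is nonnegative on $\R$, then $T_g^*(\eps)=O_g(\log(2/\eps))$.
\item Otherwise there is $\eps_g>0$ such that, for each fixed $0<\eps\leq\eps_g$, $T_g^*(\eps)=\Theta_{g,\eps}(\sqrt D)$ as $D\to\infty$.
\end{enumerate}
\end{theorem}

For instance, preparing amplitudes proportional to $\tanh(\sqrt D\,x_i)$ throughout $\Nzero$, with small constant error, needs $\Omega(\sqrt D)$ queries. This is consistent with the fast algorithm for $\tanh(x_i)$ in~\cite{rr}, because that function is almost linear on amplitudes of size $D^{-1/2}$.

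\section{Applications: densities in many variables}\label{sec:applications}

A density on a $d$-dimensional grid with $N$ points per axis has $D=N^d$. At small fixed accuracy, a black-box converter that works throughout a neighborhood $\Nzero$ must call the solver $\Theta(N^{d/2}/\kappa_0)$ times. Direct estimation of a bounded payoff takes $O(1/\kappa_0)$ calls~\cite{vn}. Generic conversion therefore cannot remove the integration overhead discussed in~\cite{herman}.

Smoothness measured in $L^2$ does not remove the exponential cost. Let $\psi$ be a smooth probability density supported in $(0,1)^d$. For $x$ in the neighborhood of the uniform state on $\{0,1\}^d$, put
\[
 \psi_x=\sum_{z\in\{0,1\}^d}P_x(z)\,\psi(\cdot-z).
\]
The summands have disjoint supports, so $\norm{\psi_x}_{H^k}/\norm{\psi_x}_{L^2}$ equals the same ratio for $\psi$, for every integer $k\geq0$. The state $\psi_x/\norm{\psi_x}_{L^2}$ is the image of $x$ under a known isometry, and the unit cube that contains a sample from $\psi_x$ has law $P_x$. For $d\geq7$, sampling this family with error $\eps_0$ therefore needs $\Omega(2^{d/2})$ queries or $\Omega(2^d/d^3)$ copies.

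\section{Discussion and conclusions}\label{sec:discussion}

Averages and samples place very different demands on an amplitude-encoded distribution. The cost of an average depends on concentration and on the observable. The cost of a sample also contains a power of the grid size. On equally weighted grids and at small error, Theorems~\ref{thm:queries} and~\ref{thm:copies} determine this cost jointly in $D$, $\kappa_0$ and $\eps$. When samples are the goal, these results favor solvers that evolve the square root of the density from the start, such as the formulation in~\cite[Sec.~5.4]{li}.

The bounds have three limitations. First, they concern worst-case caps for a black-box interface, and a procedure that knows the underlying equation may do better. Second, the hard inputs contain rare tall coordinates. An $L^2$ neighborhood allows these, but a pointwise bound on the density would exclude them. Third, we have not bounded the gate count of the collective operation in Theorem~\ref{thm:copies}.

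\appendix
\section{Proofs of the main results}\label{app:proofs}

We begin with two lemmas shared by the upper bounds and two shared by the lower bounds. We then prove the rigidity proposition and the three theorems.

\subsection{Common tools}
\subsubsection{An entire substitute for the square root}
Square roots are principal. The identity $(\im\sqrt z)^2=(\abs z-\re z)/2$ shows that this quantity is $1$-Lipschitz and vanishes on $[0,\infty)$. In particular,
\begin{equation}\label{eq:imsqrt}
 \abs{\im\sqrt{z+z'}}\leq\abs{\im\sqrt z}+\sqrt{\abs{z'}}.
\end{equation}

\begin{lemma}[Entire square root]\label{lem:root}
For each $\omega\geq1$ there is an entire function $h$, real on $\R$, such that for all complex $z$,
\begin{equation}\label{eq:root}
 \abs{h(z)-\sqrt z}\leq\frac{Ce^{\omega\abs{\im\sqrt z}}}{\omega\bigl(1+\omega\sqrt{\abs z}\bigr)}.
\end{equation}
Consequently, whenever $\omega\abs{\im\sqrt z}\leq1$,
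\begin{equation}\label{eq:root2}
 \abs{h(z)-\sqrt z}\bigl(\abs{h(z)}+\sqrt{\abs z}\bigr)\leq C\omega^{-2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\varphi(t)=\frac2\pi(t\Si t+\cos t)$, where $\Si$ is the sine integral. This is the classical band-limited truncation of $\abs t$, and it is even and entire. For $\re t\geq0$ and $\abs t\geq1$, two integrations by parts along a horizontal ray give
\[
 \frac\pi2-\Si t=\frac{\cos t}t+\frac{\sin t}{t^2}-2\int_0^\infty\frac{\sin(t+r)}{(t+r)^3}\,\dd r .
\]
Since $\abs{t+r}\geq(\abs t+r)/\sqrt2$, the last two terms are $O(e^{\abs{\im t}}\abs t^{-2})$. Thus $\abs{\varphi(t)-t}\leq Ce^{\abs{\im t}}/(1+\abs t)$, and this bound also holds for $\abs t\leq1$. Take $h(z)=\varphi(\omega\sqrt z)/\omega$.
\end{proof}

\begin{lemma}[Normalization]\label{lem:normalize}
Let $y$ be a positive multiple of an input $x$, and let $\phi\in\mathbb C^D$ satisfy
\[
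 \sum_i\abs{\phi_i-\sqrt{y_i}}\bigl(\abs{\phi_i}+\sqrt{y_i}\bigr)\leq\delta\norm y_1,\qquad\delta\leq\tfrac12 .
\]
Then $\norm\phi_2^2\geq\norm y_1/2$, and $\phi/\norm\phi_2$ meets both guarantees with error $\delta$.
\end{lemma}
\begin{proof}
Each summand dominates both $\bigl\lvert\abs{\phi_i}^2-y_i\bigr\rvert$ and $\abs{\phi_i-\sqrt{y_i}}^2$. The first fact gives the bounds on the norm and on total variation. The second bounds the infidelity, which is the squared distance from $\sqrt y$ to the line $\mathbb C\phi$, divided by $\norm y_1$.
\end{proof}

\subsubsection{A hard family inside every neighborhood}
Let $J$ index the $m=\lfloor D/100\rfloor\geq D/200$ smallest entries of $x_0$. Each of them is at most $\norm{x_0}_1/(D-m)$, so together they have $\ell^2$ norm at most $0.102\kappa_0$. They carry at most $1/100$ of the $\ell^1$ mass. Set these entries to zero and normalize to obtain $x_*$. Then
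\[
 \norm{x_*-x_0}_2\leq\kappa_0/8,\qquad
 0.99\leq\frac{\norm{x_*}_1}{\kappa_0\sqrt D}\leq1.01 .
\]
With $b$ as in~\eqref{eq:oracle}, let $x(u)$ denote either of the states
\begin{equation}\label{eq:families}
 U(u)\ket0=\cos\norm b\;x_*+\frac{\sin\norm b}{\norm b}\,b,
 \qquad\frac{x_*+b}{\sqrt{1+\norm b^2}}.
\end{equation}
On the event $\mathcal G=\{\norm b\leq\kappa_0/8\}$, both states are positive and within $\norm b$ of $x_*$, so both lie in $\Nzero$. On this event, each is proportional to $x_*+\gamma b$ for some $1\leq\gamma\leq1+\norm b$.

\begin{lemma}[Accuracy forces a linear response]\label{lem:family}
Let $A\geq1$, $\lambda=A\eps\kappa_0/\sqrt D$ and $w=\lambda/\norm{x_*}_1$. Suppose that $H^2(p(u),P_{x(u)})\leq4\eps$ on $\mathcal G$. Then $w\geq\eps/(2D)$, $wm\geq\eps/400$, and $G=\mathcal R/(wm)$ satisfies
\begin{equation}\label{eq:linear}
 \int\abs{G(s)-s}\,\mu(\dd s)\leq400\left(\frac4A+\frac6{\sqrt A}+5A\eps\right).
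\end{equation}
\end{lemma}
\begin{proof}
Put $\rho=A\eps$ and $\Sigma=w\sum_{i\in J}u_i$. We have $\rho/2\leq wD\leq2\rho$, and hence $\rho/400\leq wm\leq\rho$. It follows that $\E\Sigma^2\leq\rho^2$. Also $\E\norm b^2\leq\rho^2\kappa_0^2/100$, so $\mathcal G$ fails with probability at most $\rho^2$.

On $\mathcal G$, the target $P=P_{x(u)}$ has $P_i=\gamma wu_i/(1+\gamma\Sigma)$ for $i\in J$. Thus $P(J)\leq2\Sigma$ and
\begin{align*}
 \sum_{i\in J}\abs{P_i-wu_i}&\leq\Sigma\,(\norm b+2\Sigma),\\
 \sum_{i\in J}\abs{p_i-P_i}&\leq H^2+2H\sqrt{P(J)}\leq4\eps+6\sqrt{\eps\Sigma}.
\end{align*}
Outside $\mathcal G$ we use $\sum_{i\in J}\abs{p_i-wu_i}\leq1+\Sigma$. Taking expectations and applying Cauchy--Schwarz gives
\[
 \E\sum_{i\in J}\abs{p_i(u)-wu_i}\leq4\eps+6\sqrt{\eps\rho}+5\rho^2 .
\]
By the triangle inequality for conditional expectations, the left side is at least $\int\abs{\mathcal R(s)-wms}\,\mu(\dd s)$. Divide by $wm$.
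\end{proof}

\begin{lemma}[Obstruction at a negative amplitude]\label{lem:obstruction}
For every $C_0>0$ there is $\eta>0$ with the following property. Let $\ell\geq1$, and let $G$ be entire with $G(-1)\geq0$ and $\abs{G(z)}\leq e^{C_0\ell}$ for $\abs z\leq4\ell^2$. Then $\int\abs{G(s)-s}\,\mu(\dd s)>\eta$.
\end{lemma}
\begin{proof}
Suppose the integral is at most $\eta<1$. The entire function $F(\zeta)=G(\zeta^2)-\zeta^2$ satisfies $\abs{F(\ii)}\geq1$, and $\abs{F(\zeta)}\leq e^{(C_0+3)\ell}$ for $\abs\zeta\leq2\ell$.

Consider harmonic measure at $\ii$ in the upper half-disc of radius $2\ell$. The arc has measure $\frac4\pi\arctan\frac1{2\ell}\leq\frac2{3\ell}$, so the diameter has measure at least $1/3$. On the diameter, this measure is dominated by the half-plane measure $\dd t/(\pi(1+t^2))$. The image of the latter under $s=t^2$ is the probability measure $\nu(\dd s)=\dd s/(\pi\sqrt s(1+s))$.

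On the diameter we use $\log\abs F\leq\log\eta+\log(1+\abs F/\eta)$. Subharmonicity of $\log\abs F$ then gives
\[
 0\leq\log\abs{F(\ii)}\leq C_0+3+\tfrac13\log\eta
 +\int\log\left(1+\frac{\abs{G(s)-s}}\eta\right)\nu(\dd s).
\]
By Jensen's inequality, $\int\log f\,\dd\nu\leq\log\int f\,\dd\mu+\int\log\frac{\dd\nu}{\dd\mu}\,\dd\nu$ for every $f\geq1$. The last term is a finite constant, since $\dd\nu/\dd\mu=(1+s)^3/(3\pi\sqrt s)$. The displayed integral is therefore at most $\log2+C$. This is a contradiction for small $\eta$.
\end{proof}

In both lower bounds, $C_0$ will be universal and independent of $A$. We take $\eta$ from Lemma~\ref{lem:obstruction}, then $A$, and then $\eps_0$, so that the right side of~\eqref{eq:linear} is at most $\eta$.

\subsection{Proof of Proposition~\ref{prop:rigidity}: Quadratic rigidity}
We write the algorithm as a continuous evolution, bound the flow between polynomial degrees on each scale, and then compare scales.

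\paragraph{One distinguished coordinate.}
Purify the procedure, pad it to exactly $T$ queries, and let it leave its answer in the query register. We have $U(u)=\exp(-\ii\lambda\sum_iu_iX_i)U_*$, where $X_i=\ii(\ket i\bra{x_*}-\ket{x_*}\bra i)$. The state $\psi_t(u)$, for $0\leq t\leq T$, therefore evolves under the Hamiltonian $\lambda\sum_iu_iX_i$, interrupted by unitaries that do not depend on $u$. We absorb the control projector, and the sign needed for an inverse call, into $X_i$.

Let $\Pi_i$ project the query register onto $\ket i$. Then $\norm{X_i}\leq1$ and $(I-\Pi_i)X_i(I-\Pi_i)=0$.

Let $\mathcal H$ be the workspace, and define
\[
 \mathcal K=\bigoplus_{i\in J}L^2\bigl(\mu^{\otimes(J\setminus\{i\})};\mathcal H\bigr),\qquad
 f_t(s)=\bigl(\psi_t|_{u_i=s}\bigr)_{i\in J}\in\mathcal K .
\]
Put $X=\bigoplus_iX_i$ and $\Pi=\bigoplus_i\Pi_i$. Between interruptions,
\begin{equation}\label{eq:evolution}
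 \ii\,\partial_tf_t(s)=(H'+\lambda sX)f_t(s),
\end{equation}
where $H'$ is self-adjoint and independent of $s$. The differentiations below can be carried out with the other coordinates fixed, where all operators are bounded, and then integrated. We have $\norm{f_t(s)}^2=\abs J$ and
\begin{equation}\label{eq:budget}
 \int\norm{\Pi f_t(s)}^2\mu(\dd s)=\E\sum_{i\in J}\norm{\Pi_i\psi_t(u)}^2\leq1 .
\end{equation}
Set $\Phi=\Pi f_T$, so that $\mathcal R(s)=\norm{\Phi(s)}^2$. The $k$th term of the Dyson series of $f_T$ in $s$ has norm at most $\sqrt{\abs J}(\tau\abs s)^k/k!$. Hence $\Phi$ extends to an entire function.

\paragraph{Flow between degrees.}
For $\Lambda\geq1$, let $\mathcal L_j^\Lambda$ be the Legendre polynomials that are orthonormal for the uniform probability measure on $[0,\Lambda]$. Expand $f_t=\sum_jc_j\mathcal L_j^\Lambda$ on this interval, and put
\[
 e_d(\Lambda,t)^2=\sum_{j\geq d}\norm{c_j}^2 .
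\]
Thus $e_d$ is the distance from $f_t$ to the polynomials of degree less than $d$. For $d\geq1$ it vanishes at $t=0$. The interruptions do not change it.

Multiplication by $s$ is tridiagonal in the Legendre basis, with entries at most $\Lambda$. When we differentiate $e_{d+1}^2=\abs J-\sum_{j\leq d}\norm{c_j}^2$ using~\eqref{eq:evolution}, all terms cancel except the one that couples degrees $d$ and $d+1$. This gives
\begin{equation}\label{eq:flow}
 \bigl\lvert\partial_te_{d+1}^2\bigr\rvert\leq2\lambda\Lambda\,\abs{\ip{c_{d+1}}{Xc_d}} .
\end{equation}
The density of $\mu$ is at least $3/(2\Lambda)^4$ on $[0,\Lambda]$. By~\eqref{eq:budget} and Bessel's inequality, $\norm{\Pi c_j}\leq3\Lambda^{3/2}$ for every $j$. Since $(I-\Pi)X(I-\Pi)=0$,
\[
 \abs{\ip{c_4}{Xc_3}}\leq\norm{\Pi c_4}\norm{c_3}+\norm{c_4}\norm{\Pi c_3}\leq6\Lambda^{3/2}e_3 .
\]
Define
\[
 M=\sup_{\Lambda\geq1}\ \sup_{0\leq t\leq T}\Lambda^{-5/2}e_3(\Lambda,t)\leq\sqrt{\abs J}.
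\]
Integrating~\eqref{eq:flow} with $d=3$ gives
\begin{equation}\label{eq:e4}
 e_4(\Lambda,t)\leq\sqrt{12\tau M}\,\Lambda^{5/2}.
\end{equation}

\paragraph{Comparison of scales.}
On $[0,2\Lambda]$, write $f_t$ as a quadratic, plus $c_3\mathcal L_3^{2\Lambda}$, plus a remainder of norm $e_4(2\Lambda,t)$. The polynomial $\mathcal L_3^{2\Lambda}(s)=\mathcal L_3^\Lambda(s/2)$ differs from $\frac18\mathcal L_3^\Lambda(s)$ by a quadratic. Restriction to $[0,\Lambda]$ increases the normalized $L^2$ norm by at most a factor $\sqrt2$. Therefore
\[
 e_3(\Lambda,t)\leq\tfrac18\,e_3(2\Lambda,t)+\sqrt2\,e_4(2\Lambda,t).
\]
Insert~\eqref{eq:e4}, divide by $\Lambda^{5/2}$, and take the supremum:
\[
 M\leq\frac M{\sqrt2}+8\sqrt{12\tau M}.
\]
Since $M$ is finite, $M\leq C\tau$. This bound no longer involves $\abs J$.

\paragraph{Continuation to the plane.}
Now take $\Lambda=1$. We also have $\abs{\ip{c_{d+1}}{Xc_d}}\leq e_{d+1}e_d$, so~\eqref{eq:flow} gives $e_{d+1}(1,t)\leq\lambda\int_0^te_d(1,t')\,\dd t'$. By induction, $e_{3+k}(1,t)\leq M(\lambda t)^k/k!$. At time $T$, therefore, $\norm{c_{3+k}}\leq C\tau^{k+1}/k!$.

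Laplace's integral for the Legendre polynomials gives
\[
 \abs{\mathcal L_j^1(z)}\leq\sqrt{2j+1}\,(4\abs z+3)^j\leq8^j(1+\abs z)^j .
\]
Hence $\sum_j\Pi c_j\mathcal L_j^1(z)$ converges locally uniformly. Its sum equals $\Phi$ on $[0,1]$, and thus everywhere. Let $\Phi_2$ be the sum of the terms with $j\leq2$. The bound $\norm{\Pi c_j}\leq3$ gives the first inequality in~\eqref{eq:rigidity}, and summing over $j\geq3$ gives the second. \qed

\subsection{Proof of Theorem~\ref{thm:queries}: Query complexity}
Throughout this subsection, $\ell=\log(1/\eps)\geq1$.

\subsubsection{Achievability with nested filters}
We use three published results.
\begin{enumerate}
\item[(a)] A constant number of queries gives an exact block encoding of $\diag(x_i)$~\cite[Thm.~2]{rr}. For a real polynomial $p$ with $\abs p\leq1/2$ on $[-1,1]$, $O(1+\deg p)$ queries then give a block encoding of $\diag(p(x_i))$~\cite[Thm.~56]{gslw}.
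\item[(b)] A $2\pi$-periodic function $f$ is uniformly within $\frac\pi2N^{-r}\norm{f^{(r)}}_\infty$ of a trigonometric polynomial of degree less than $N$. This is the Jackson--Favard inequality~\cite[Ch.~7]{dl}.
\item[(c)] Suppose a circuit prepares a flagged state with amplitude at least $a$. Then $O(1/a)$ calls to the circuit and its inverse prepare the same flagged state, up to phase, with probability at least $3/4$~\cite{ylc}.
\end{enumerate}
Let $x\in\mathcal C_\kappa$, $Y=\sqrt D/\kappa$ and $y=Yx$. Then $0\leq y_i\leq Y$ and $\norm y_1\geq D$.

\begin{lemma}[Analytic filters]\label{lem:filter}
Let $F$ be analytic and bounded by $M\geq1$ on $\abs{\im z}\leq a$, and real with $\abs F\leq1$ on $\R$. For $0<\delta\leq1/2$, one can block-encode a diagonal matrix with real entries $\widetilde F_i/4$, where $\abs{\widetilde F_i-F(y_i)}\leq\delta$, using $O((1+Y/a)\log(2M/\delta))$ queries.
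\end{lemma}
\begin{proof}
The function $f(\theta)=F(Y\cos\theta)$ is analytic and bounded by $M$ for $\abs{\im\theta}\leq a'=\operatorname{arsinh}(a/Y)$. Cauchy's estimate gives $\norm{f^{(r)}}_\infty\leq M(r/a')^r$. Apply (b) with $r=\lceil\log(2M/\delta)\rceil$ and $N=\lceil er/a'\rceil$. The real even part of the approximant is a polynomial in $\cos\theta$ with error at most $\delta$. Apply (a) to one quarter of it.
\end{proof}

\paragraph{Large amplitudes.}
Let $B\geq2$ be a constant chosen below, and let $k$ be the least integer with $B^k\geq Y/\sqrt\eps$. For $1\leq j\leq k$, put
\[
 F_j(z)=\frac{(z^2+B^{2j-2})^{1/4}}{(z^2+B^{2j})^{1/4}}.
\]
On $\R$ we have $B^{-1/2}\leq F_j\leq1$. On $\abs{\im z}\leq B^{j-1}/2$ both bases have positive real part, so $F_j$ is analytic there, and $\abs{F_j}\leq2$. Apply Lemma~\ref{lem:filter} with $\delta=\eps2^{-j}B^{-1/2}$. The relative error is at most $\eps2^{-j}$. Since $B^j\leq BY/\sqrt\eps$, the cost is
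\[
 n_j=O_B\bigl(Y\eps^{-1/2}B^{-j}(\ell+j)\bigr).
\]
Start from the uniform state and apply the filters in the order $j=k,\ldots,1$. After each one, apply (c) to the entire circuit built so far. Each use of (c) makes at most $C_1\sqrt B$ calls, where $C_1$ does not depend on $B$. Fix $B=\max(2,C_1^4)$. The total cost is at most $\sum_jB^{3j/4}n_j=O(Y\ell/\sqrt\eps)$.

The product of the filters telescopes, and $y_i^2\leq\eps B^{2k}$. The flagged state therefore has amplitudes proportional to
\begin{equation}\label{eq:intermediate}
 (1+O(\eps))\,(1+y_i^2)^{1/4}.
\end{equation}

\paragraph{Small amplitudes.}
Take $h$ from Lemma~\ref{lem:root} with $\omega=\eps^{-1/2}$, and put
\[
 R=\eps\ell^2/8<\tfrac12,\qquad
 \Xi(z)=\tfrac12\erfc\bigl(-\sqrt\ell\,(1+z/R)\bigr).
\]
Recall that $\abs{\erfc\zeta}\leq e^{-\re(\zeta^2)}$ for $\re\zeta\geq0$, and that $\erfc(-\zeta)=2-\erfc\zeta$. In particular, $1-\eps\leq\Xi\leq1$ on $[0,\infty)$.

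Write $z=R(-\sigma+\ii v)$ with $\sigma$ real and $\abs v\leq1$. These facts, together with~\eqref{eq:imsqrt} and~\eqref{eq:root}, give
\begin{align*}
 \abs{\Xi(z)}&\leq2\exp\bigl(\ell v^2-\ell(\sigma-1)_+^2\bigr),\\
 \abs{h(z)}&\leq\sqrt{\abs z}+C\exp\Bigl(-\tfrac\ell2+\ell\sqrt{\sigma_+/8}+\ell\sqrt{\abs v/8}\Bigr).
\end{align*}
For every $\sigma$ we have $\sqrt{\sigma_+/8}\leq\frac12+(\sigma-1)_+^2$. Thus, for a small universal $c$, the function
\[
 F_0(z)=c\,h(z)\,\Xi(z)\,(1+z^2)^{-1/4}
\]
is bounded by $1$ on $\R$ and by $e^{2\ell}$ on $\abs{\im z}\leq R$. Lemma~\ref{lem:filter} with $\delta=\eps$ implements it with $O(Y\ell/R)=O(Y/(\eps\ell))$ queries. This also bounds the cost of the previous stage.

Applying this filter to~\eqref{eq:intermediate} gives amplitudes proportional to $\phi_i=h(y_i)+O(\eps\sqrt{1+y_i})$. By~\eqref{eq:root2},
\[
 \sum_i\abs{\phi_i-\sqrt{y_i}}\bigl(\abs{\phi_i}+\sqrt{y_i}\bigr)\leq C\eps(D+\norm y_1)\leq2C\eps\norm y_1 .
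\]
For $\eps$ at most a universal $\eps_1\leq1/8$, Lemma~\ref{lem:normalize} shows that the flagged state has error $O(\eps)$. The last filter succeeds with probability at least a constant times $\norm\phi_2^2/(D+\norm y_1)\geq1/4$. One more use of (c) gives a trial that succeeds with probability at least $3/4$ and costs $O(Y/(\eps\ell))$ queries.

\paragraph{Removing the failure probability.}
Run trials with accuracies $2^r\eps\leq\eps_1$, for $r=0,1,\ldots$, and stop at the first success. The cost bounds decrease by a factor of at most $3/4$ at each step, so their sum is $O(Y/(\eps\ell))$. Trial $r$ is reached with probability at most $4^{-r}$, and all trials fail with probability at most $(\eps/\eps_1)^2$. Both errors are convex in the output state, so each is at most
\[
 \sum_r4^{-r}\,C2^r\eps+(\eps/\eps_1)^2=O(\eps).
\]
Rescaling $\eps$ by a constant proves the upper bound on $\mathcal C_\kappa$, and hence on $\Nzero$.

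\subsubsection{Optimality}
Run a successful $T$-query procedure on~\eqref{eq:oracle}, with $\lambda=A\eps\kappa_0/\sqrt D$. By~\eqref{eq:hellinger}, Lemma~\ref{lem:family} applies to the first family in~\eqref{eq:families}. By Proposition~\ref{prop:rigidity}, $G$ extends to the entire function
\[
 G(z)=\frac{\ip{\Phi(\bar z)}{\Phi(z)}}{wm},
\]
where the inner product is conjugate-linear in its first argument. Clearly $G(-1)\geq0$.

Suppose that $\tau=\lambda T\leq1/\ell$. For $\abs z\leq4\ell^2$, \eqref{eq:rigidity} and $wm\geq\eps/400$ give
\[
 \abs{G(z)}\leq Ce^\ell(5\ell^2)^6e^{80\ell}\leq e^{C_0\ell}
\]
with a universal $C_0$. Lemmas~\ref{lem:family} and~\ref{lem:obstruction} now contradict each other. Therefore $T>1/(\lambda\ell)=\sqrt D/(A\kappa_0\eps\ell)$. \qed

\subsection{Proof of Theorem~\ref{thm:copies}: Copy complexity}
Throughout this subsection, $L=\log(D/\eps)$. For $\alpha\in\mathbb C^D$, the coherent state in the symmetric Fock space is
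\[
 \ket\alpha=e^{-\norm\alpha^2/2}\bigoplus_{N\geq0}\frac{\alpha^{\otimes N}}{\sqrt{N!}}
 =\bigotimes_{i=1}^D\left(e^{-\abs{\alpha_i}^2/2}\sum_{k\geq0}\frac{\alpha_i^k}{\sqrt{k!}}\ket k\right).
\]
Measuring $N$ leaves a Poisson number of copies of $\alpha/\norm\alpha$, with mean $\norm\alpha^2$. Conversely, this Poisson mixture equals the average over $\theta$ of the states $\ket{e^{\ii\theta}\alpha}$~\cite{molmer}.

\subsubsection{Achievability with one collective operation}
Let $x\in\mathcal C_\kappa$. For a constant $c_1\leq1$ chosen below, set
\[
 \omega=(c_1L)^{3/4},\qquad n=\frac D{\kappa^2\eps^2\omega^4},\qquad
 y=\sqrt n\,x,\qquad Z_0=\frac D{\eps\omega^2}\leq\norm y_1 .
\]
For small $\eps$ we have $\omega\geq1$ and $n\geq1$. We show that $4n$ copies give error $O(\eps)$. Rescaling $\eps$ then proves the upper bound.

\paragraph{Fixing the common phase.}
Draw $N$ from the Poisson law with mean $2n$ and take $N$ copies, aborting if $N>4n$. The abort probability is at most $1/n\leq\eps\omega^4e^{-L}=O(\eps)$. Up to this error, linearity lets us assume that the input is $\ket{e^{\ii\theta}\sqrt2\,y}$ with $\theta$ unknown.

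Balanced beam splitters turn this state into two copies of $\ket{e^{\ii\theta}y}$. Heterodyne measurement of the first copy returns $\zeta_i=e^{\ii\theta}y_i+g_i$, where the $g_i$ are independent standard complex Gaussians. Put $\vartheta_0=\omega^{-1}n^{-1/4}\leq1$. The variable
\[
 \sum_i\zeta_i^2-ne^{2\ii\theta}=2e^{\ii\theta}\sum_iy_ig_i+\sum_ig_i^2
\]
has fourth absolute moment at most $C(n+D)^2$. Since $D/n\leq\omega^4$, its modulus exceeds $n\vartheta_0/2$ with probability at most
\[
 C\omega^4(1+D/n)^2/n\leq C\eps\,\omega^{16}e^{-L}=O(\eps).
\]
Also $\abs{\sum_ig_i}>\norm y_1/2$ with probability at most $4D/Z_0^2=O(\eps)$.

Outside these events, the argument of $\sum_i\zeta_i^2$ determines $\theta$ modulo $\pi$ to within $\vartheta_0/2$. Of the two candidates $\widehat\theta$, the correct one has $\re(e^{-\ii\widehat\theta}\sum_i\zeta_i)>0$. Rotating the second copy by $-\widehat\theta$ leaves $\ket\alpha$, where
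\[
 \alpha=e^{\ii\vartheta}y,\qquad\abs\vartheta\leq\vartheta_0,\qquad
 \omega\abs{\im\sqrt{\alpha_i}}\leq\omega n^{1/4}\vartheta_0=1 .
\]
Take $h$ from Lemma~\ref{lem:root}, and write $h_i=h(\alpha_i)$ and $\bar S=\sum_i\abs{h_i}^2$. We have $D\omega^{-2}\leq\eps\norm y_1$, so~\eqref{eq:root2} lets us apply Lemma~\ref{lem:normalize} to $\phi_i=e^{-\ii\vartheta/2}h_i$. Hence $\bar S\geq Z_0/2$, and the state $\ket{\widehat h}=\bar S^{-1/2}\sum_ih_i\ket i$ has error $O(\eps)$. It remains to produce this state.

\paragraph{An operator that evaluates $h$.}
Coherent states are linearly independent, so on their span we may define
\[
 V\ket\beta=\sum_ih(\beta_i)\ket i\otimes\ket\beta .
\]
The function $h$ has real Taylor coefficients and order at most $1/2$. Hence the adjoint is defined on the total set of vectors $\ket i\ket\beta$, and it sends them to $h(a_i^\dagger)\ket\beta$, where $a_i^\dagger$ is the creation operator of mode $i$. Thus $V$ is closable. We use its closure and the self-adjoint operator $S=V^*V$.

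Expanding $h(a_i^\dagger)\ket\alpha$ in the displaced number states of mode $i$ gives
\begin{equation}\label{eq:residual}
 V^*\bigl(h_i\ket i\ket\alpha\bigr)=\abs{h_i}^2\ket\alpha+r_i,\qquad
 S\ket\alpha=\bar S\ket\alpha+\sum_ir_i .
\end{equation}
The vector $r_i$ has displaced excitations in mode $i$ only. The $r_i$ are therefore orthogonal to each other and to $\ket\alpha$. For a standard complex Gaussian $g$,
\[
 \norm{r_i}^2=\abs{h_i}^2\sum_{k\geq1}\frac{\abs{h^{(k)}(\alpha_i)}^2}{k!}
 =\abs{h_i}^2\,\E\abs{h(\alpha_i+g)-h(\alpha_i)}^2 .
\]
We claim that
\begin{equation}\label{eq:increment}
 \abs{h_i}\,\abs{h(\alpha_i+g)-h(\alpha_i)}\leq C(1+\abs g)\,e^{\omega\sqrt{\abs g}} .
\end{equation}
Note that $\abs{h_i}\leq C(1+\sqrt{y_i})$. If $\abs g<y_i/2$, then $\abs{\sqrt{\alpha_i+g}-\sqrt{\alpha_i}}\leq\abs g/\sqrt{y_i}$. By~\eqref{eq:imsqrt} and~\eqref{eq:root}, $h$ differs from the square root at both points by at most $Ce^{\omega\sqrt{\abs g}}/(1+\sqrt{y_i})$. If $\abs g\geq y_i/2$, then $\abs{h_i}\leq C(1+\sqrt{\abs g})$ and $\abs{h(\alpha_i+g)}\leq C(1+\sqrt{\abs g})e^{\omega\sqrt{\abs g}}$. In both cases~\eqref{eq:increment} follows.

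Young's inequality gives $2\omega\sqrt{\abs g}\leq\abs g^2/2+C_2\omega^{4/3}$, so $\norm{r_i}^2\leq Ce^{C_2c_1L}$. Choose $c_1$ with $C_2c_1\leq1/2$, and write $\sigma^2=\sum_i\norm{r_i}^2$. Then
\begin{equation}\label{eq:delta}
 \delta^2:=\frac{\sigma^2}{Z_0^2}\leq C\eps\,\omega^4e^{-L/2}=O(\eps).
\end{equation}

\paragraph{The channel.}
Let $\Gamma(t)=\max(t,Z_0/4)^{-1/2}$. The operator $W=V\Gamma(S)$ is a contraction and does not depend on the input. Use it as a Kraus operator and discard the Fock register. On the complementary outcome, return any fixed state.

By~\eqref{eq:residual}, $S$ has mean $\bar S$ and variance $\sigma^2$ in the state $\ket\alpha$. Since $Z_0/4\leq\bar S/2$, Chebyshev's inequality gives $\norm{W\ket\alpha}^2\geq1-16\delta^2$.

Put $\xi=(\Gamma(S)-\Gamma(\bar S))\ket\alpha$. For $t\geq0$ we have $\abs{\Gamma(t)-\Gamma(\bar S)}\leq\Gamma(t)\abs{t-\bar S}/\bar S$. Therefore
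\[
 W\ket\alpha=\ket{\widehat h}\ket\alpha+V\xi,\qquad
 \norm{V\xi}\leq\frac\sigma{\bar S}\leq2\delta,\qquad
 \norm\xi\leq\frac{2\sigma}{\bar S\sqrt{Z_0}} .
\]
The component of $W\ket\alpha$ whose first register is orthogonal to $\ket{\sqrt{P_x}}$ has norm $O(\sqrt\eps)+2\delta$. By~\eqref{eq:delta}, the infidelity of the output is $O(\eps)$.

For total variation, let $p_i=\norm{(\bra i\otimes I)W\ket\alpha}^2$. Expanding the square and using~\eqref{eq:residual},
\[
 p_i=\bigl(1+2\sqrt{\bar S}\,\re\ip\alpha\xi\bigr)\abs{\widehat h_i}^2
 +\frac{2\re\ip{r_i}\xi}{\sqrt{\bar S}}+\norm{(\bra i\otimes I)V\xi}^2 .
\]
Orthogonality of the $r_i$ gives $\sum_i\abs{\ip{r_i}\xi}\leq\sigma\norm\xi$. The last two terms therefore have $\ell^1$ norm $O(\delta^2)$. The factor in parentheses does not depend on $i$, and $\sum_ip_i=1-O(\delta^2)$, so this factor is $1+O(\delta^2)$. Hence $\sum_i\bigl\lvert p_i-\abs{\widehat h_i}^2\bigr\rvert=O(\eps)$, as required.

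\subsubsection{Optimality}
Suppose that $K$ copies suffice. Put $n=2K+4/\eps$ and $\lambda=A\eps\kappa_0/\sqrt D$. Given the coherent state $\ket{\sqrt n(x_*+b)}$, measure the particle number and run the procedure on $K$ of the particles. Return a fixed index if there are fewer than $K$. The particle number has mean at least $n$, so by Chebyshev's inequality this happens with probability at most $4/n\leq\eps$. By convexity of $H^2$, Lemma~\ref{lem:family} applies to the second family in~\eqref{eq:families}.

The coherent state is a product over modes, and mode $i\in J$ has amplitude $\tau u_i$, where $\tau=\lambda\sqrt n$. Average the measurement operator of outcome $i$ over the states of the other modes, and then average over $i\in J$. This gives a one-mode operator $0\leq Q\leq I$ such that $G$ is the restriction to $[0,\infty)$ of
\[
 G(z)=\frac{\ip{\Psi(\bar z)}{Q\Psi(z)}}w,\qquad
 \Psi(z)=e^{-\tau^2z^2/2}\sum_{k\geq0}\frac{(\tau z)^k}{\sqrt{k!}}\ket k .
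\]
This function is entire, $G(-1)\geq0$, and $\norm{\Psi(z)}\leq e^{\tau^2\abs z^2}$.

Suppose that $\tau^2\leq L^{-3}$. Since $1/w\leq2e^L$, we get $\abs{G(z)}\leq2e^Le^{32L}\leq e^{34L}$ for $\abs z\leq4L^2$. Lemmas~\ref{lem:family} and~\ref{lem:obstruction}, the latter with $\ell=L$, then contradict each other. Therefore
\[
 2K+\frac4\eps>\frac D{A^2\kappa_0^2\eps^2L^3}.
\]
The right side is at least $e^L/(A^2L^3\eps)$, which exceeds $8/\eps$ when $\eps_0$ is small. So $K\geq D/(4A^2\kappa_0^2\eps^2L^3)$. \qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}: Dichotomy}
Put $y_i=\sqrt D\,x_i$. On $\Nzero$ we have $D^{-1}\sum_i(y_i-1)^2\leq1/16$, so at least three quarters of the $y_i$ lie in $[1/2,3/2]$. Hence $D^{-1}\sum_ig(y_i)\geq c_g>0$.

\paragraph{Quadratic weights.}
Write $g(y)=a(y-y_*)^2+a'$ with $a,a'\geq0$. A linear combination of $U$ and the preparation of the uniform state uses one query and heralds the index $i$ with probability $(y_i-y_*)^2/(D(1+\abs{y_*})^2)$. Mixing this trial with uniform sampling, in a fixed proportion, heralds $i$ with probability equal to a constant times $g(y_i)/D$. It suffices to repeat this $O_g(\log(2/\eps))$ times.

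\paragraph{The general upper bound.}
Scale $g$ so that $r(y)=g(\abs y)/(1+y^2)\leq1$. An equal mixture of uniform and Born sampling proposes $i$ with probability $(1+y_i^2)/(2D)$. For fixed small $\delta$, the function $t\mapsto(r(\sqrt D\,t)+\delta)^{1/2}$ has Lipschitz constant $O_{g,\delta}(\sqrt D)$. By (a) and the first-derivative case of (b), $O_{g,\delta}(\sqrt D)$ queries accept the proposal with probability $r(y_i)/16+O(\delta)$. The law of the accepted index then has error $O_g(\delta)$. Choose $\delta$ in terms of $g$ and $\eps$, and repeat $O_g(\log(2/\eps))$ times.

\paragraph{The lower bound.}
If the lower bound in part 2 fails, there is a sequence of procedures with $D\to\infty$, $\eps\to0$ and $T/\sqrt D\to0$. Run them on the first family in~\eqref{eq:families}, with $\lambda=1/\sqrt D$. By the law of large numbers, $\norm b\to1/10$ in probability, so $\mathcal G$ has probability tending to one.

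On $J$ we have $y_i=\gamma u_i$, where $\gamma=\sin\norm b/\norm b$ tends in probability to $\gamma_0=10\sin(1/10)$. Outside $J$ the $y_i$ are equal and tend to a positive constant. Since $g(y)\leq C_g(1+y^2)$ and $\E u_i^2<\infty$, dominated convergence gives
\[
 \lim_{\delta\to0}\ \E\sup_{\abs{\gamma'-\gamma_0}\leq\delta}\abs{g(\gamma'u_i)-g(\gamma_0u_i)}=0 .
\]
The normalizer $D^{-1}\sum_ig(y_i)$ therefore converges in probability to a positive constant. For some $c_*>0$, it follows that
\[
 \sum_{i\in J}\Bigl\lvert p_i(u)-\frac{c_*}m\,g(\gamma_0u_i)\Bigr\rvert\longrightarrow0
\]
in probability. This sum is bounded by $1+c_*m^{-1}\sum_{i\in J}g(\gamma_0u_i)$, which is uniformly integrable, so the convergence also holds in mean. Thus $\mathcal R(s)\to c_*g(\gamma_0s)$ in $L^1(\mu)$.

On the other hand, $\tau=T/\sqrt D\to0$. Proposition~\ref{prop:rigidity} gives $\mathcal R(s)-\norm{\Phi_2(s)}^2\to0$ locally uniformly. The polynomials $\norm{\Phi_2(s)}^2$ have degree at most four, have bounded coefficients, and are nonnegative on $\R$. Passing to a subsequence shows that $g$ is the restriction of such a polynomial. Its growth bound forces the degree to be at most two, contrary to the hypothesis of part 2. \qed

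\end{document}
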